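# INERTIAL TSENG VISCOSITY METHOD WITHOUT CONTRACTION OR CONSISTENCY ON HADAMARD MANIFOLDS WITH NO FLAT RECTANGLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abass and Oyewole proposed an inertial Tseng viscosity method for a pseudomonotone variational inequality and a fixed point problem on a Hadamard manifold. Their theorem requires a common solution of the two problems and a contractive viscosity map. We remove both hypotheses on every finite-dimensional Hadamard manifold that contains no flat rectangle, in particular under negative curvature. For a locally Lipschitz pseudomonotone field and finitely many nonexpansive maps, a modified method converges to a solution of the associated hierarchical problem whenever one exists, with no error bound. The geometric condition is exact: on a manifold containing a flat rectangle, dropping either hypothesis defeats every method whose iterates depend continuously on the data, even for $C^\infty$ data. For subanalytic data on a real-analytic manifold, the same method converges even when flat rectangles are present. The stepsizes tend to zero in general. They may instead be self-adaptive, with a positive limit, if the feasible set is bounded and a lower curvature bound is known.

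2020 *Mathematics Subject Classification.* 47H09, 47J25, 49J40, 65K15.

*Key words and phrases.* Variational inequality; Tseng's method; viscosity method; hierarchical fixed point problem; Hadamard manifold.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a finite-dimensional Hadamard manifold $\mathbb M$, let $F$ be a vector field on $C$, and write $\log_x=\exp_x^{-1}$. The variational inequality of Németh [16] asks for $x\in C$ with

$$\langle F(x),\log_x q\rangle\ge 0\qquad\forall\,q\in C. \tag{1.1}$$

We denote its solution set by $\Omega_0$. Riemannian versions of Tseng's method [18] for this problem appear in [7, 10]. Yao, Jin and Zhao [19] gave an inertial Halpern-type method for continuous pseudomonotone fields when the curvature is bounded below.

Abass and Oyewole [1] combined an inertial Tseng step, a Mann step for a nonexpansive map $S$, and a viscosity step [14] for a map $f$. For pseudomonotone Lipschitz $F$, their Theorem 3.1 asserts convergence to the point $p=P_\Omega f(p)$ under two further hypotheses:

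- (H1) *Contraction:* $f$ is a contraction.
- (H2) *Consistency:* $\Omega=\Omega_0\cap\operatorname{Fix}S$ is nonempty.

The problem makes sense without either of them. Given nonexpansive maps $T_1,\dots,T_N:C\to C$, define

$$\Omega_j=\{x\in\Omega_{j-1}:\ \langle\log_xT_jx,\log_xq\rangle\le0\ \ \forall\,q\in\Omega_{j-1}\},\qquad 1\le j\le N. \tag{1.2}$$

Thus $\Omega_j$ is the fixed point set of $P_{\Omega_{j-1}}T_j$. Take $N=2$, $T_1=S$ and $T_2=f$. Under (H1) and (H2) we have $\Omega_1=\Omega$ and $\Omega_2=\{p\}$. Without (H1), the limit has to be chosen among possibly many solutions. Without (H2), the problem has three distinct levels.

Such hierarchical problems have mostly been studied in linear spaces. See Moudafi and Maingé [12, 15] for nonexpansive upper levels, Cabot [5] and Attouch and Czarnecki [2] for methods with several time scales, and [8, 13] for recent work on variational inequalities. When the upper level is not strongly monotone, the results we know on convergence of the whole sequence use uniqueness, an error bound, or a summability condition tying the parameters to the data. On Hadamard manifolds, Filali et al. [9] allow $\phi$-contractions, for which the solution is still unique.

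We determine the manifolds on which (H1) and (H2) can be dropped with nothing in their place. Let $F$ be pseudomonotone and locally Lipschitz, and assume $\Omega_N\neq\emptyset$, which is automatic for bounded $C$. Our contributions are as follows.

(i) If $\mathbb M$ contains no flat rectangle, Algorithm 3.1 converges to a point of $\Omega_N$ for all nonexpansive $T_1,\dots,T_N$. Under (H1) and (H2), it converges to $p$ on every Hadamard manifold (Theorem 3.1).

(ii) If $\mathbb M$ contains a flat rectangle, neither (H1) nor (H2) can be dropped for any method whose iterates depend continuously on the data. The counterexamples are $C^\infty$ (Theorem 3.2).

(iii) On every real-analytic Hadamard manifold, including the positive definite matrices, both hypotheses can be dropped for subanalytic data (Theorem 3.1). One choice of parameters, independent of the data, serves for (i) and (iii).

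(iv) If the curvature is at most $-1$ and $\Omega$ is nonempty and bounded, then $f$ may have any Lipschitz constant, provided that $f(\Omega)$ is far enough from $\Omega$ (Corollary 3.1).

Our algorithm is a modification of the one in [1], and we do not use the estimate in [1, Lemma 3.2]. Its proof bounds the distance from the corrected point to a solution from above by a planar distance. Nonpositive curvature gives a bound from below, and the valid upper bound (2.3) contains a curvature factor. For this reason our stepsizes tend to zero, except that the self-adaptive rule is available when $C$ is bounded and a lower curvature bound is known.

## 2. Preliminaries

The facts in this paragraph are standard [4, 17]. The maps $\exp$, $(x,y)\mapsto\log_xy$ and the parallel transport $P_{y,x}:T_x\mathbb M\to T_y\mathbb M$ are smooth. Closed bounded sets are compact. The distance between two geodesics, and the distance from a geodesic to a closed convex set, are convex functions of the parameter. For $x,y,q\in\mathbb M$ and $t\in[0,1]$,

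$$d^2(x,q)\ge d^2(y,q)-2\langle\log_yx,\log_yq\rangle+d^2(x,y), \tag{2.1}$$

$$d^2(\exp_x(t\log_xy),q)\le(1-t)d^2(x,q)+t\,d^2(y,q)-t(1-t)d^2(x,y). \tag{2.2}$$

If the sectional curvature is at least $-\kappa^2$ on a convex set containing $y$, $\exp_ye$ and $q$, the Hessian comparison theorem gives

$$d^2(\exp_ye,q)\le d^2(y,q)-2\langle e,\log_yq\rangle+\zeta\|e\|^2,\qquad \zeta=1+\kappa\big(d(y,q)+\|e\|\big). \tag{2.3}$$

Such a $\kappa\ge0$ exists on every closed ball $B(x,\rho)$.

Let $K$ be nonempty, closed and convex. The projection $P_K$ is nonexpansive, and a point $y\in K$ equals $P_Kx$ if and only if

$$\langle\log_yx,\log_yq\rangle\le0\qquad\forall\,q\in K. \tag{2.4}$$

A nonexpansive self-map of $K$ has a closed convex fixed point set. If $K$ is compact, it is a retract of a closed ball, so every continuous self-map of $K$ has a fixed point.

**Definition 2.1.** The field $F$ is *pseudomonotone* if $\langle F(x),\log_xy\rangle\ge0$ implies $\langle F(y),\log_yx\rangle\le0$ for $x,y\in C$. It is *locally Lipschitz* if each compact $X\subset C$ has a constant $L_X$ with $\|P_{y,x}F(x)-F(y)\|\le L_Xd(x,y)$ on $X$.

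For continuous $F$, the residual
$$r(x)=d\big(x,P_C\exp_x(-F(x))\big)$$
is continuous on $C$. By (2.4), it vanishes exactly on $\Omega_0$.

**Definition 2.2.** A *flat rectangle* is a subset of $\mathbb M$ that, with the distance $d$, is isometric to a Euclidean rectangle with positive side lengths.

A flat rectangle is a convex, totally geodesic, flat piece of surface. Logarithms between its points, and parallel transport of vectors tangent to it, are the Euclidean ones. A manifold of negative sectional curvature contains no flat rectangle.

**Lemma 2.1** ([4, Theorem II.2.11]). *If the four angles of a geodesic quadrilateral in $\mathbb M$ have sum at least $2\pi$, then its convex hull is isometric to a convex Euclidean quadrilateral.*

We call the data *subanalytic* if $\mathbb M$ and its metric are real-analytic, and $C$ and the graphs of $F,T_1,\dots,T_N$ are subanalytic. In this case $\exp$, $\log$ and $d^2$ are analytic. Bounded subanalytic sets are stable under finite unions, differences, products and projections [3]. Hence $P_C$ and $r$ are subanalytic on compact subanalytic subsets of their domains.

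**Lemma 2.2** (Łojasiewicz inequality, [3, Theorem 6.4]). *Let $g,h\ge0$ be continuous subanalytic functions on a compact subanalytic set, and suppose that $g$ vanishes wherever $h$ does. Then $g\le bh^\gamma$ for some $b>0$ and $\gamma\in(0,1)$.*

## 3. Main result

**Assumption 3.1.**

- (B1) $C$ is a nonempty closed convex subset of $\mathbb M$.
- (B2) $T_1,\dots,T_N:C\to C$ are nonexpansive.
- (B3) $F$ is pseudomonotone and locally Lipschitz.
- (B4) The set $\Omega_N$ in (1.2) is nonempty.

**Assumption 3.2.** The inertial bounds $\epsilon_n>0$, weights $\lambda_{j,n}\in(0,1)$ and stepsizes $\alpha_n>0$ satisfy the following conditions.

- (D1) $\epsilon_n=o(\lambda_{N,n})$.
- (D2) $\sum_n\lambda_{N,n}=\infty$ and $\lambda_{N,n}=o(\alpha_n^2)$.
- (D3) $\limsup_n\lambda_{1,n}<1$, and $\lambda_{j+1,n}=o(\lambda_{j,n})$ for $1\le j<N$.
- (D4) One of the following two rules is used.
  - (R1) The sequence $\{\alpha_n\}$ is prescribed and tends to $0$.
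  - (R2) The set $C$ is bounded, and the curvature is at least $-\kappa^2$ at all points within distance $\operatorname{diam}C$ of $C$. Choose $\alpha_1>0$, a summable sequence $\eta_n\ge0$, and $\mu>0$ with $\mu^2(1+2\kappa\operatorname{diam}C)<1$. In the notation of Algorithm 3.1, set
  $$\alpha_{n+1}=\min\Big\{\frac{\mu\,\alpha_n\,d(w_n,y_n)}{\|e_n\|},\ \alpha_n+\eta_n\Big\},$$
  omitting the first entry when $e_n=0$.

We put $\lambda_{0,n}=\alpha_n^2$. Parts of the theorem also use:

- (E1) $\lambda_{1,n}=o(\alpha_n^2)$ and $\sum_n\epsilon_n<\infty$.
- (E2) $\sum_n\lambda_{j,n}(\lambda_{j,n}/\lambda_{j-1,n})^\gamma<\infty$ for every $\gamma>0$ and $1\le j\le N$.

**Algorithm 3.1.** Inertial Tseng method with $N$ viscosity steps.

**Initialization:** Choose $x_0,x_1\in C$, $\theta\in[0,1)$ and $R>0$.

**Step 1:** Put $\theta_n=\min\{\theta,\epsilon_n/d(x_n,x_{n-1})\}$, with $\theta_n=\theta$ if $x_n=x_{n-1}$, and
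$$w_n=P_C\exp_{x_n}(-\theta_n\log_{x_n}x_{n-1}).$$

**Step 2:** Compute
$$\begin{aligned}v_n&=\exp_{w_n}(-\alpha_nF(w_n)),& y_n&=P_Cv_n,\\ e_n&=\log_{y_n}w_n-\log_{y_n}v_n-\alpha_nF(y_n),& z_n&=P_C\exp_{y_n}e_n.\end{aligned} \tag{3.1}$$

**Step 3:** Put $u_n^0=z_n$ and, for $j=1,\dots,N$,
$$u_n^j=\exp_{u_n^{j-1}}\big(\lambda_{j,n}\log_{u_n^{j-1}}T_ju_n^{j-1}\big).$$

**Step 4:** If $d(u_n^N,x_1)\le R$, set $x_{n+1}=u_n^N$. Otherwise *restart*: set $x_{n+1}=x_1$ and double $R$. In both cases increase $n$ by one and return to Step 1.

The maps $F$ and $T_j$ are evaluated only on $C$, and $d(w_n,x_n)\le\epsilon_n$. In Euclidean space, $e_n=\alpha_n(F(w_n)-F(y_n))$ is Tseng's correction. For $C=\mathbb M$, Step 2 is the corrected extragradient step of [20]. Rule (R2) adapts the rule of [1, 11]. Step 4 is the expanding truncation device of stochastic approximation [6], and no restart occurs if $R\ge\operatorname{diam}C$.

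*Remark 3.1.* Let $\ell_0(n)=n+1$ and $\ell_{i+1}(n)=1+\ln\ell_i(n)$. By Bertrand's test, the choice

$$\alpha_n=n^{-1/4},\qquad \epsilon_n=n^{-2},\qquad \lambda_{j,n}=\frac1{\ell_0(n)\ell_1(n)\cdots\ell_{j-1}(n)} \tag{3.2}$$

satisfies (D1)–(D4), (E1) and (E2). Condition (E2) is a multilevel, data-independent form of the summability conditions in [2, 5]. The parameters $\delta_n,\beta_n,\epsilon_n$ allowed in [1] satisfy (D1)–(D4) with $N=2$, $\lambda_{1,n}=1-\delta_n$, $\lambda_{2,n}=\beta_n$ and $\alpha_n=\beta_n^{1/4}$.

**Lemma 3.1.** *Assume (B1)–(B3). For $w\in C$ and $\alpha>0$, define $v,y,e,z$ as in (3.1).*

(a) *If $w$ ranges over a compact subset of $C$ and $\alpha$ is bounded above, there is a constant $L$ with*
$$d(w,y)\le L\alpha,\qquad \|e\|\le L\alpha\,d(w,y),\qquad \alpha\,r(y)\le L\,d(w,y).$$

(b) *For $q\in\Omega_0$ and $\zeta$ as in (2.3),*
$$d^2(z,q)\le d^2(w,q)-d^2(w,y)+\zeta\|e\|^2.$$

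(c) *The sets $\Omega_0,\dots,\Omega_N$ are closed and convex. They are nonempty if $C$ is bounded.*

*Proof.* (a) The first bound follows from $d(w,y)\le d(w,v)=\alpha\|F(w)\|$. The smooth map
$$\Lambda(y,w,\xi)=\log_y\exp_w\xi-\log_yw-P_{y,w}\xi$$
vanishes when $\xi=0$ and when $y=w$. Hence $\|\Lambda\|=O(\|\xi\|\,d(w,y))$ on compact sets. The second bound now follows from
$$e=\alpha\big(P_{y,w}F(w)-F(y)\big)-\Lambda(y,w,-\alpha F(w)).$$

Put $\nu=\alpha^{-1}\log_yv$. By (2.4), $P_C\exp_y\nu=y$. The vector $F(y)+\nu=\alpha^{-1}(\log_yw-e)$ has norm $O(d(w,y)/\alpha)$, so in particular $\nu$ is bounded. Therefore
$$r(y)\le d\big(\exp_y\nu,\exp_y(-F(y))\big)=O(d(w,y)/\alpha).$$

(b) Pseudomonotonicity and (2.4) give
$$\langle\log_yw-e,\log_yq\rangle=\langle\alpha F(y)+\log_yv,\log_yq\rangle\le0.$$
Since $P_C$ is nonexpansive, (2.3) yields
$$d^2(z,q)\le d^2(y,q)-2\langle\log_yw,\log_yq\rangle+\zeta\|e\|^2.$$
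Now apply (2.1).

(c) The set $\Omega_0=r^{-1}(0)$ is closed. Let $w$ lie on the segment between $q_1,q_2\in\Omega_0$. For small $\alpha$, parts (a) and (b) give
$$d^2(z,q_i)\le d^2(w,q_i)-\tfrac12d^2(w,y),\qquad i=1,2.$$
If $y\ne w$, then $d(q_1,z)+d(z,q_2)<d(q_1,q_2)$, which is impossible. Thus $y=w$, and $w\in\Omega_0$ by (2.4).

Inductively, if $\Omega_{j-1}$ is nonempty, then $\Omega_j$ is the fixed point set of the nonexpansive self-map $P_{\Omega_{j-1}}T_j$ of $\Omega_{j-1}$, so it is closed and convex. If $C$ is compact, the map $x\mapsto P_C\exp_x(-F(x))$ has a fixed point, and so does each of these self-maps in turn. □

**Lemma 3.2.** *The sequence $\{\alpha_n\}$ is bounded, and under (R2) it has a positive limit. For every compact $X\subset C$ and $q\in\Omega_0$, there is $c>0$ such that, for all large $n$ with $x_n\in X$,*

$$\|e_n\|\le d(w_n,y_n),\qquad d^2(z_n,q)\le d^2(w_n,q)-c\,d^2(w_n,y_n). \tag{3.3}$$

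*Proof.* Under (R1), this follows from Lemma 3.1(a),(b), because $\zeta$ stays bounded and $\alpha_n\to0$.

Under (R2), we have $\alpha_n\le\alpha_1+\sum_k\eta_k$. Lemma 3.1(a), applied on $C$, then gives $\alpha_n\ge\min\{\alpha_1,\mu/L\}$. The sequence $\alpha_n-\sum_{k<n}\eta_k$ is nonincreasing, so $\alpha_n$ has a positive limit. Choose $\mu'>\mu$ with $\mu'^2(1+2\kappa\operatorname{diam}C)<1$. For large $n$,
$$\|e_n\|\le\mu\frac{\alpha_n}{\alpha_{n+1}}d(w_n,y_n)\le\mu'd(w_n,y_n)\le\operatorname{diam}C.$$
Thus Lemma 3.1(b) applies with $\zeta\le1+2\kappa\operatorname{diam}C$. □

The next lemma contains the geometric idea. In the absence of flat rectangles, each solvable level of (1.2) either is consistent with the preceding levels or has a unique solution.

**Lemma 3.3.** *Let $K\subset C$ be nonempty, closed and convex, let $T:C\to C$ be nonexpansive, and let $K_T$ be the fixed point set of $P_KT$. Suppose $p\in K_T$, and put $a(x)=\langle\log_xTx,\log_xp\rangle$.*

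(a) *We have $a\ge0$ on $K$.*

(b) *If $x\in K\setminus\{p\}$ and $a(x)=0$, then*
$$x\in K_T,\qquad d(Tx,Tp)=d(x,p),\qquad d(x,Tx)=d(p,Tp).$$
*If also $Tp\ne p$, then $p,x,Tx,Tp$ are the vertices of a flat rectangle.*

(c) *If $K\cap\operatorname{Fix}T\ne\emptyset$, then $K_T=K\cap\operatorname{Fix}T$.*

*Proof.* Let $x\in K\setminus\{p\}$. Let $\gamma_0,\gamma_1:[0,1]\to\mathbb M$ be the geodesics from $p$ to $Tp$ and from $x$ to $Tx$. The function $E(t)=d^2(\gamma_0(t),\gamma_1(t))$ is smooth and convex, and $E(1)\le E(0)$. By (2.4),
$$0\ge E'(0)=-2\langle\log_pTp,\log_px\rangle-2a(x)\ge-2a(x).$$
This proves (a).

Suppose $a(x)=0$. Then $\langle\log_pTp,\log_px\rangle=0$ and $E'(0)=0$. Hence $E$ is constant, and $d(Tx,Tp)=d(x,p)$. Let $\sigma(t,\cdot)$ be the geodesic with $\sigma(t,0)=\gamma_0(t)$ and $\sigma(t,1)=\gamma_1(t)$. Since $\gamma_0$ and $\gamma_1$ are geodesics, the second variation formula has no boundary term:
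$$0=\tfrac12E''(t)=\int_0^1\Big(\|\nabla_s\partial_t\sigma\|^2-\langle \mathrm R(\partial_t\sigma,\partial_s\sigma)\partial_s\sigma,\partial_t\sigma\rangle\Big)\,ds.$$
The curvature is nonpositive, so $\nabla_s\partial_t\sigma=\nabla_t\partial_s\sigma=0$ on $[0,1]^2$. In particular $\|\partial_t\sigma\|$ does not depend on $s$, which gives $d(x,Tx)=d(p,Tp)$. If this number is zero, then $x\in K_T$.

Otherwise, $\partial_s\sigma$ is parallel along $\gamma_0$ and $\gamma_1$, and it is orthogonal to both at $t=0$. All four angles of the quadrilateral $p,x,Tx,Tp$ are therefore right angles, and Lemma 2.1 gives a flat rectangle.

To see that $x\in K_T$ in this case, extend the geodesic $\sigma(1,\cdot)$ to $\mathbb R$. The convex function $s\mapsto\operatorname{dist}^2(\sigma(1,s),K)$ lies below $s\mapsto d^2(\sigma(1,s),p)$. The two agree at $s=0$, where the second has derivative zero. So the first has a minimum at $0$, and
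$$\operatorname{dist}(Tx,K)\ge d(Tp,p)=d(Tx,x).$$
Thus $x=P_KTx$, which proves (b).

For (c), let $q\in K\cap\operatorname{Fix}T$. Then $a(q)=0$, so either $p=q$, or (b) gives $d(p,Tp)=d(q,Tq)=0$. This applies to every $p\in K_T$. The reverse inclusion is clear. □

**Lemma 3.4.** *Let $X\subset C$ be compact and $p\in\Omega_0$. Let $j\in\{1,\dots,N+1\}$ be such that $T_ip=p$ for $1\le i<j$. Put $\lambda_{N+1,n}=0$, $a_i(x)=\langle\log_xT_ix,\log_xp\rangle$ and*
$$G_n=d^2(w_n,y_n)+\alpha_n^2r^2(y_n)+\sum_{1\le i<j}\lambda_{i,n}d^2(y_n,T_iy_n).$$
*There are $b,c>0$ such that, for all large $n$ with $x_n\in X$,*

$$d^2(u_n^N,p)\le d^2(x_n,p)-c\,G_n-2\sum_{i=j}^N\lambda_{i,n}a_i(y_n)+b(\lambda_{j,n}^2+\epsilon_n). \tag{3.4}$$

*For the indices $i\ge j$, it suffices that $T_i:C\to C$ be Lipschitz.*

*Proof.* All points computed in an iteration with $x_n\in X$ lie in a fixed compact set. We omit the index $n$ and put
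$$\Delta^2=d^2(w,y)+\sum_{1\le i<j}\lambda_id^2(u^{i-1},T_iu^{i-1}).$$
For $i<j$, inequality (2.2) gives
$$d^2(u^i,p)\le d^2(u^{i-1},p)-\lambda_i(1-\lambda_i)d^2(u^{i-1},T_iu^{i-1}).$$
For $i\ge j$, inequality (2.3) gives
$$d^2(u^i,p)\le d^2(u^{i-1},p)-2\lambda_ia_i(u^{i-1})+O(\lambda_i^2).$$
Add these inequalities to (3.3), and use (D3) and $d(w,x)\le\epsilon$. For some $c_1>0$ we obtain

$$d^2(u^N,p)\le d^2(x,p)-c_1\Delta^2-2\sum_{i=j}^N\lambda_ia_i(u^{i-1})+O(\lambda_j^2+\epsilon). \tag{3.5}$$

We have $d(y,u^0)\le\|e\|\le\Delta$. Moreover $d(u^i,u^{i-1})$ is at most $\Delta$ for $i<j$, and is $O(\lambda_j)$ for $i\ge j$. Hence $d(y,u^i)=O(\Delta)$ for $i<j$, and $d(y,u^i)=O(\Delta+\lambda_j)$ for all $i$.

Each $a_i$ is Lipschitz on compact sets. Replacing $a_i(u^{i-1})$ by $a_i(y)$ in (3.5) therefore costs at most
$$O(\lambda_j\Delta+\lambda_j^2)\le\tfrac12c_1\Delta^2+O(\lambda_j^2).$$
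Finally, $G=O(\Delta^2)$. This follows from Lemma 3.1(a) and the inequality
$$d(y,T_iy)\le d(u^{i-1},T_iu^{i-1})+2d(y,u^{i-1}),\qquad i<j.\qquad\square$$

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold. In each of the following cases, Algorithm 3.1 restarts only finitely often and $\{x_n\}$ converges to a point of $\Omega_N$.*

(i) *The map $T_N$ is a contraction, and $\Omega=\Omega_0\cap\operatorname{Fix}T_1\cap\dots\cap\operatorname{Fix}T_{N-1}$ is nonempty. The limit is then the unique point with $p=P_\Omega T_Np$.*

(ii) *The manifold contains no flat rectangle, and (E1) holds.*

(iii) *The data are subanalytic, and (E1) and (E2) hold.*

*Proof.* Fix $p\in\Omega_N$. By Lemma 3.3(c) and induction, if $T_ip=p$ for all $i<j$, then

$$\Omega_{j-1}=\Omega_0\cap\bigcap_{1\le i<j}\operatorname{Fix}T_i. \tag{3.6}$$

In case (i), the same induction gives $\Omega_{N-1}=\Omega$, and $\Omega_N=\{p\}$ by the contraction principle.

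**Part 1: one level determines the limit.** This part treats case (i), with $j=N$. It also treats case (ii) when some $T_i$ moves $p$, with $j$ the first such index. In both situations, $T_ip=p$ for $i<j$, and $\lambda_{j,n}=o(\alpha_n^2)$. By Lemma 3.3(a),(b),

$$a_j>0\quad\text{on }\Omega_{j-1}\setminus\{p\}. \tag{3.7}$$

We claim that for every compact $X\subset C$ and $\rho>0$ there is $c_\rho>0$ such that, for all large $n$,

$$x_n\in X,\ \ d(x_n,p)\ge\rho\quad\Longrightarrow\quad d^2(u_n^N,p)\le d^2(x_n,p)-c_\rho\lambda_{j,n}. \tag{3.8}$$

If not, there is a subsequence along which $x_n\in X$, $x_n\to\bar x\ne p$, and
$$d^2(u_n^N,p)-d^2(x_n,p)\ge-o(\lambda_{j,n}).$$
Divide (3.4) by $\lambda_{j,n}$ and use (D1) and (D3). Along this subsequence,

$$c\,G_n/\lambda_{j,n}+2a_j(y_n)\le o(1). \tag{3.9}$$

Since $a_j(y_n)$ is bounded, $G_n=O(\lambda_{j,n})$. It follows that $d(w_n,y_n)\to0$, that $r(y_n)\to0$, and that $d(y_n,T_iy_n)\to0$ for $i<j$. Thus $y_n\to\bar x$, and $\bar x\in\Omega_{j-1}$ by (3.6). But (3.9) gives $a_j(\bar x)\le0$, contrary to (3.7). This proves (3.8).

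Inequality (3.4) also gives $d^2(u_n^N,p)\le d^2(x_n,p)+O(\lambda_{j,n})$ for $x_n\in X$. Use this when $d(x_n,p)<\rho$, and use (3.8) otherwise. For each $\rho>0$ and all large $n$, we get

$$d(x_n,p)\le2\rho\quad\Longrightarrow\quad d(u_n^N,p)\le2\rho. \tag{3.10}$$

Take $\rho>d(x_1,p)$. If there were infinitely many restarts, one of them would occur after (3.10) has become valid and after $R\ge4\rho$. From then on, all points $x_n$ and $u_n^N$ would stay in $B(p,2\rho)\subset B(x_1,R)$, and no further restart could occur. So there are finitely many restarts, $\{x_n\}$ is bounded, and $x_{n+1}=u_n^N$ for large $n$.

Now let $X$ contain all iterates, and let $\rho>0$ be arbitrary. Since $\sum_n\lambda_{j,n}=\infty$, (3.8) forces $d(x_n,p)<\rho$ for arbitrarily large $n$. By (3.10), $\limsup_nd(x_n,p)\le2\rho$. Hence $x_n\to p$.

**Part 2: an estimate with summable errors.** It remains to treat case (ii) when every $T_i$ fixes $p$, and case (iii). We show that each $q\in\Omega_N$ admits a continuous function $H\ge0$ on $C$, with all its zeros in $\Omega_N$, that has the following property. For every compact $X\subset C$ there are $c>0$ and a summable sequence $b_n\ge0$ such that

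$$d^2(u_n^N,q)\le d^2(x_n,q)-c\big[d^2(w_n,y_n)+\lambda_{N,n}H(y_n)\big]+b_n \tag{3.11}$$

for all large $n$ with $x_n\in X$. Note that $\lambda_{0,n}\ge\dots\ge\lambda_{N,n}$ for large $n$, by (D3) and (E1).

In case (ii), every $T_i$ fixes $q$, by (3.6). Apply (3.4) to $q$ with $j=N+1$. This gives (3.11) with $H(x)=r^2(x)+\sum_id^2(x,T_ix)$ and $b_n=b\epsilon_n$.

In case (iii), define $a_i$ using $q$, and let $a_i^+$ and $a_i^-$ be its positive and negative parts. Put
$$H_0=r^2,\qquad H_i=H_{i-1}+a_i^+,\qquad H=H_N.$$
The zeros of $H_0$ form $\Omega_0$. Suppose that the zeros of $H_{i-1}$ lie in $\Omega_{i-1}$. Since $q\in\Omega_i$, Lemma 3.3(a) shows that $a_i^-$ vanishes at these zeros. Lemma 3.3(b) then shows that the zeros of $H_i$ lie in $\Omega_i$. Both statements therefore hold for every $i$.

Let $Y$ be the intersection of $C$ with a closed ball containing all $y_n$ for which $x_n\in X$. By Lemma 2.2, there are $b'>0$ and $\gamma\in(0,1)$ with
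$$a_i^-\le b'H_{i-1}^\gamma\quad\text{on }Y,\qquad1\le i\le N.$$
Put $\tau_{i,n}=\lambda_{i,n}/\lambda_{i-1,n}$, which tends to $0$, and
$$W_n=\lambda_{0,n}r^2(y_n)+\sum_{i=1}^N\lambda_{i,n}a_i^+(y_n).$$
For large $n$ we have $\lambda_{i,n}H_i(y_n)\le W_n$ for $0\le i\le N$. The inequality $h^\gamma\le\tau^\gamma(1+h/\tau)$, valid for $h\ge0$ and $\tau>0$, gives
$$\lambda_{i,n}a_i^-(y_n)\le b'\tau_{i,n}^\gamma\big(\lambda_{i,n}+\lambda_{i-1,n}H_{i-1}(y_n)\big)\le b'\tau_{i,n}^\gamma(\lambda_{i,n}+W_n).$$
Insert this into (3.4), applied to $q$ with $j=1$. We obtain
$$d^2(u_n^N,q)\le d^2(x_n,q)-c\,d^2(w_n,y_n)-\big(\min\{c,2\}-o(1)\big)W_n+b_n,$$
where
$$b_n=2b'\sum_{i=1}^N\tau_{i,n}^\gamma\lambda_{i,n}+b\big(\alpha_n^2\tau_{1,n}\lambda_{1,n}+\epsilon_n\big).$$
This sequence is summable by (E1) and (E2). Since $W_n\ge\lambda_{N,n}H(y_n)$, we have (3.11).

**Part 3: convergence from (3.11).** Put $D=d(x_1,p)$, and apply (3.11) with $q=p$ and $X=C\cap B(p,D+1)$. If there were infinitely many restarts, one of them would give $x_{n_0}=x_1$ with $R\ge2D+1$, with $\sum_{n\ge n_0}b_n\le1$, and with (3.11) valid for $n\ge n_0$. By induction,
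$$d^2(u_n^N,p)\le D^2+\sum_{k=n_0}^nb_k\le(D+1)^2\qquad\text{for all }n\ge n_0,$$
so no later restart could occur. Thus there are finitely many restarts, and $\{x_n\}$ is bounded.

Now let $X$ contain all iterates. By (3.11), $d(x_n,q)$ converges for every $q\in\Omega_N$. Taking $q=p$, we also get
$$\sum_n\big[d^2(w_n,y_n)+\lambda_{N,n}H(y_n)\big]<\infty.$$
Hence $d(x_n,y_n)\to0$ and, by (D2), $\liminf_nH(y_n)=0$. So $\{x_n\}$ has a cluster point $\bar x$ with $H(\bar x)=0$. This point lies in $\Omega_N$, so $d(x_n,\bar x)$ converges, and its limit is $0$. □

With a negative upper curvature bound, the viscosity map may even expand distances.

**Corollary 3.1.** *Let the sectional curvature be at most $-1$. Assume (B1), (B3) and Assumption 3.2 with $N=2$. Let $T_1=S:C\to C$ be nonexpansive, and let $\Omega=\Omega_0\cap\operatorname{Fix}S$ be nonempty with diameter at most $\delta>0$. Let $T_2=f:C\to C$ be $k$-Lipschitz, $k\ge1$, with $\operatorname{dist}(f(x),\Omega)\ge D\ge0$ for all $x\in\Omega$. If*

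$$\sinh(k\delta)<\cosh D\,\sinh\delta, \tag{3.12}$$

*then $P_\Omega f$ has a unique fixed point, and $\{x_n\}$ converges to it.*

*Proof.* Since $\Omega$ is compact and convex, $P_\Omega f$ has a fixed point $p$. It suffices to prove (3.7) for $j=2$. Uniqueness then follows from (2.4), and Part 1 applies because of the last sentence of Lemma 3.4.

Suppose that $x\in\Omega\setminus\{p\}$ and $a_2(x)\le0$. Put $\ell=d(x,p)$, $h=d(p,f(p))$ and $m=d(x,f(p))$. By (3.12), $h\ge D>0$. Let $\varphi$ be the angle at $x$ in the triangle $p,x,f(p)$. The angle at $p$ is at least $\pi/2$, so $\varphi\le\pi/2$. Comparison with the hyperbolic plane gives
$$\cosh m\ge\cosh h\cosh\ell,\qquad \cosh h\ge\cosh m\cosh\ell-\sinh m\sinh\ell\cos\varphi.$$
Together these give $\sinh m\cos\varphi\ge\cosh h\sinh\ell$.

Either $f(x)=x$, or the angle at $x$ between $f(p)$ and $f(x)$ is at least $\pi/2-\varphi$. In both cases, hinge comparison gives $\sinh d(f(x),f(p))\ge\sinh m\cos\varphi$. Hence $\sinh(k\ell)\ge\cosh D\sinh\ell$. Since $\sinh(kt)/\sinh t$ is nondecreasing and $\ell\le\delta$, this contradicts (3.12). □

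We now show that the geometric condition in Theorem 3.1(ii) is exact. Fix a nonempty compact convex $C$ and a class of problems $(F,T_1,\dots,T_N)$ on it. A *continuous method* is a sequence of maps $\Phi_n$ from this class to $\mathbb M$, each continuous with respect to uniform convergence of the data on $C$. It *solves* the class if, for every problem in the class, $\Phi_n$ converges to a point of $\Omega_N$. There is no restriction on how $\Phi_n$ is computed.

**Theorem 3.2.** *For a Hadamard manifold $\mathbb M$, the following are equivalent.*

(a) *$\mathbb M$ contains no flat rectangle.*

(b) *For every nonempty compact convex $C$ and every $N$, some continuous method solves all problems satisfying (B2) and (B3).*

(c) *For every such $C$, some continuous method solves all problems $(F,S,f)$ satisfying (B2), (B3) and (H2).*

(d) *For every such $C$, some continuous method solves all problems $(F,S,f)$ satisfying (B2), (B3) and (H1).*

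*If (a) fails, then (c) and (d) already fail on a flat square, with $S$ and $f$ affine and $F$ the gradient of a $C^\infty$ convex function.*

*Proof.* Assume (a), and run Algorithm 3.1 with the parameters (3.2) and $R\ge\operatorname{diam}C$. No restart occurs. All other operations are continuous, including the formation of the vector $\theta_n\log_{x_n}x_{n-1}$. So $x_n$ depends continuously on the data, by induction on $n$. Lemma 3.1(c) and Theorem 3.1(ii) give (b). Clearly (b) implies (c) and (d).

Suppose that (a) fails. Let $C\subset\mathbb M$ be a flat square of side $\ell$, with coordinates $(s,t)\in[0,1]^2$ and metric $\ell^2(ds^2+dt^2)$. For $i\ge1$, put $h_i=\frac12-2^{-i-1}$ and
$$g_i(s,t)=\begin{cases}h_i+(h_{i+1}-h_i)s-t,& i\text{ odd},\\ h_i+(h_{i+1}-h_i)(1-s)-t,& i\text{ even}.\end{cases}$$
The sets $K_i=\{x\in C:g_i(x)\le0\}$ decrease, because $g_i\le h_{i+1}-t\le g_{i+1}$. Each of them contains $\{t\ge\frac12\}$. The coordinate $t$ has a unique minimizer $p_i$ on $K_i$. It is $(0,h_i)$ for odd $i$ and $(1,h_i)$ for even $i$.

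Let $\psi\ge0$ be a $C^\infty$ convex function on $\mathbb R$ that vanishes exactly on $(-\infty,0]$. For a set $I$ of positive integers containing $1$, put
$$F_I=\operatorname{grad}\sum_{i\in I}2^{-i}\,\psi\circ g_i,$$
where the gradient is taken in the square. The series converges uniformly together with all its derivatives. So $F_I$ is smooth, Lipschitz and monotone, and its solution set is $\Omega_0=\bigcap_{i\in I}K_i$. If $I$ and $I'$ agree on $\{1,\dots,m\}$, then $\sup_C\|F_I-F_{I'}\|=O(2^{-m})$.

Let $\Pi(s,t)=(s,0)$. For (c), take $S=\mathrm{id}$ and $f=\Pi$. For (d), take $S=\Pi$ and let $f$ be constant. Since $t>0$ on $\Omega_0$, (2.4) shows that the fixed points of $P_{\Omega_0}\Pi$ are the minimizers of $t$ on $\Omega_0$. In both cases, therefore, $\Omega_2=\{p_{\max I}\}$ whenever $I$ is finite.

Suppose that a continuous method solves either family, and write $\Phi_n(I)$ for its iterates. We use a standard diagonal construction. Let $E_k$ be the side $\{s=0\}$ for odd $k$ and the side $\{s=1\}$ for even $k$. Start with $I_1=\{1\}$ and $n_0=0$. Given a finite set $I_k$ whose maximum has the parity of $k$, choose $n_k>n_{k-1}$ with
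$$\operatorname{dist}(\Phi_{n_k}(I_k),E_k)<\ell/3.$$
By continuity, there is $m_k>\max I_k$ such that this inequality persists for every set that agrees with $I_k$ on $\{1,\dots,m_k\}$. Form $I_{k+1}$ by adding to $I_k$ one integer larger than $m_k$ with the parity of $k+1$.

The set $I=\bigcup_kI_k$ agrees with $I_k$ on $\{1,\dots,m_k\}$ for every $k$. Thus $\Phi_{n_k}(I)$ lies alternately within $\ell/3$ of two sides that are at distance $\ell$. The sequence $\Phi_n(I)$ does not converge, a contradiction. □

## 4. Examples

In the following two examples the sets $\Omega_j$ can be found exactly. Neither example is covered by [1].

**Example 4.1.** Let $C=\mathbb M$ be the hyperbolic upper half-plane, and let $K=\{z\in\mathbb M:|z|\le1\}$. For any positive smooth function $\omega$, put
$$F(z)=-\omega(z)\log_zP_Kz.$$
This field is a positive multiple of the gradient of the convex function $\frac12\operatorname{dist}^2(\cdot,K)$. It is therefore pseudomonotone. It is also locally Lipschitz, and $\Omega_0=K$.

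The isometry $S(z)=2z$ has no fixed point, so (H2) fails. Since $P_K(2\mathrm i)=\mathrm i$, Lemma 3.3 gives $\Omega_1=\{\mathrm i\}$. By Theorem 3.1(ii), the iterates with parameters (3.2) converge to $\mathrm i$ for every nonexpansive $f$, however fast $\omega$ decays at infinity.

**Example 4.2.** Let $C=\mathbb M$ be the manifold of positive definite $m\times m$ matrices, $m\ge2$, with metric $\langle U,V\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}V)$. It is real-analytic and contains flat rectangles. For orthogonal matrices $A$ and $B$, put
$$F(X)=(\ln\det X)\,X,\qquad S(X)=2AXA^{\mathsf T},\qquad f(X)=3BXB^{\mathsf T}.$$
The field $F$ is the gradient of the convex function $\frac12(\ln\det X)^2$, so $\Omega_0=\{\det X=1\}$. Both $S$ and $f$ are isometries without fixed points, so (H1) and (H2) both fail.

The splitting $\mathbb M=\Omega_0\times\mathbb R$ and Lemma 3.3(c) show that $\Omega_2$ consists of the matrices in $\Omega_0$ that commute with $A$ and $B$. By Theorem 3.1(iii), the iterates with parameters (3.2) converge to one of them.

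## 5. Conclusion

For methods that depend continuously on the data, the contraction and consistency hypotheses of [1, Theorem 3.1] can be dropped exactly on the Hadamard manifolds with no flat rectangle. On these manifolds, one explicit inertial Tseng iteration solves every solvable finite hierarchy of nonexpansive maps over a locally Lipschitz pseudomonotone variational inequality. On real-analytic manifolds with flat rectangles, it still does so for subanalytic data, while $C^\infty$ regularity is insufficient. We have not proved rates of convergence, and the self-adaptive stepsize rule has been justified only for bounded feasible sets.
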